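# Cutting plane algorithms for the economic lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex hull of the economic lot-sizing problem with $n$ periods is described by exponentially many $(S,m)$-inequalities. For given costs, the dual algorithm of Van Hoesel, Wagelmans and Kolen selects at most $2n$ of them that prove optimality. We ask whether a cutting plane algorithm, whose separation routine does not see the costs, also gets by with few. The standard algorithm does not. On instances with positive demands and $O(n)$-bit numbers it takes $2^{n-2}-1$ rounds, each with a unique LP optimum, and generates essentially the whole description. If zero demands are allowed and one starts from the usual relaxation, every fixed way of breaking ties in the separation is exponential as well, and random tie-breaking is superpolynomial. We then derive from the dual algorithm a separation rule that stores one number per period and never reads the costs. It stops after at most $n$ rounds, provided that demands are positive, the variable upper bounds are left out of the first relaxation, and ties between LP optima are broken lexicographically.

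## 1. Introduction

A producer knows the demand for one item in each of $n$ periods and must meet it on time. Every period with production causes a set-up cost, and there are linear costs for producing and storing. Finding a cheapest plan is the *economic lot-sizing problem*. It is also a standard first example of a problem that can be solved by cutting planes: one solves a linear relaxation, adds violated inequalities from a known description of the convex hull, and repeats. This paper is about the number of repetitions.

We first recall what is known. Wagner and Whitin (1958) solved the problem by dynamic programming, and Wagelmans et al. (1992), among others, reduced the running time to $O(n\log n)$. Barany et al. (1984a) proved that the $(S,m)$-inequalities, also called $(l,S)$-inequalities, describe the convex hull. Their separation and use as cutting planes go back to Barany et al. (1984b); see also Pochet and Wolsey (2006). Van Hoesel et al. (1991) gave a greedy algorithm for the dual of this description. It shows that at most $2n$ inequalities are needed for any given costs, but it uses the costs to find them. If there is no speculative motive for holding stock, $O(n^2)$ inequalities that are known in advance suffice (Pochet and Wolsey, 1994).

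Much less is known about the cutting plane loop itself. Dadush et al. (2020) note that it has no general quantitative guarantee. Exponential examples exist for Kelley's method on a nonlinear convex function (Nesterov, 2004) and for the related double oracle method in games (Zhang and Sandholm, 2024). For lot-sizing, Dey and Shah (2021) proved an exponential lower bound for branch-and-bound. The closest positive result is that of Chandrasekaran et al. (2016), who obtain $O(n\log n)$ rounds for perfect matchings by using dual values to select and discard cuts. We know of no earlier nontrivial bound on the number of rounds for the $(S,m)$-inequalities.

Section 2 recalls the description and the standard algorithm. In Section 3 we show that this algorithm takes $\Theta(2^n)$ rounds in the worst case. The instance is a binary counter, in the spirit of Klee and Minty (1972). Section 4 shows, for instances with zero demands and the usual first relaxation, that other fixed or random ways of breaking ties in the separation do not give a polynomial bound. In Section 5 we construct a rule that needs at most $n$ rounds, under the three conditions listed in the abstract. It adds only violated inequalities, discards none, and uses neither costs nor dual values. On an instance of Section 3, and from the same first relaxation, it replaces $2^{n-2}-1$ rounds by at most $n$.

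## 2. The linear description and the standard algorithm

Write $[m]=\{1,\dots,m\}$, $d_{im}=d_i+\dots+d_m$ and $D_m=d_{1m}$, with $D_0=0$. Demands are positive except in Section 4. After elimination of the stock variables the problem is

$$
\begin{aligned}
\text{minimize}\quad & \textstyle\sum_{i}(c_ix_i+f_iy_i)\\
\text{subject to}\quad & x_1+\dots+x_m\ge D_m\quad(m<n),\qquad x_1+\dots+x_n=D_n,\\
& x_i\ge0,\quad y_i\in\{0,1\},\quad x_i>0\Rightarrow y_i=1\qquad(i\in[n]).
\end{aligned}
$$

As in Van Hoesel et al. (1991), costs may have either sign. We speak of *Wagner–Whitin costs* if $c_1\ge\dots\ge c_n$.

It is convenient to index the $(S,m)$-inequality by $T=[m]\setminus S$:

$$
I(m,T):\qquad \sum_{i\in[m]\setminus T}x_i+\sum_{i\in T}d_{im}y_i\ \ge\ D_m .
$$

We consider two first relaxations.

- $R_0$ consists of $x\ge0$, $0\le y\le1$, $\sum_ix_i=D_n$ and the demand constraints $I(m,\emptyset)$.
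- $R_1$, the usual relaxation, also contains the *variable upper bounds* $x_i\le d_{in}y_i$. On $R_0$ these are the inequalities $I(n,\{i\})$.

By Barany et al. (1984a), $R_0$ and all $I(m,T)$ together describe the convex hull. The variable upper bounds imply every $I(n,T)$, and $y_1=1$ implies every $I(m,T)$ with $1\in T$. Call $I(m,T)$ *proper* if $m<n$ and $\emptyset\ne T\subseteq\{2,\dots,m\}$. The convex hull is then given by $R_1$, the equation $y_1=1$ and the $2^{n-1}-n$ proper inequalities.

For fixed $m$ the left-hand side of $I(m,T)$ is minimized term by term. This gives the standard algorithm.

**Algorithm 1.** *Standard cutting plane algorithm*

*Step 1.* Compute an optimal solution $(x,y)$ of the current relaxation.

*Step 2.* For each $m$ let $T_m=\{i\le m\mid x_i>d_{im}y_i\}$, and add $I(m,T_m)$ if it is violated. If nothing was added, stop. Otherwise go to Step 1.

A *round* is a pass in which something is added. There are fewer than $2^{n+1}$ inequalities, and hence fewer than $2^{n+1}$ rounds.

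We order sets of periods by the number $\sum_{i\in U}2^i$, and say that a set with a smaller number *precedes* one with a larger number. If $T$ precedes $U$, then $U\not\subseteq T$.

## 3. An instance on which every proper inequality is generated

Let $n\ge3$, $l=n-1$ and $N=\{2,\dots,l\}$. The demands $d_1,\dots,d_l$ are arbitrary positive numbers. Choose $C\ge2^n$ and $d_n=B>CD_l$. Put

$$c_1=C,\qquad c_n=0,\qquad f_1=f_n=-1 .$$

The negative set-up costs serve only to fix $y_1=y_n=1$. For $i\in N$ we use one of two cost structures:

$$
\text{(a)}\ \ c_i=0,\ \ f_i=2^id_{in};\qquad\qquad \text{(b)}\ \ c_i=2^i-1,\ \ f_i=d_{in}.
$$

Structure (a) has Wagner–Whitin costs. In both cases $f_i\ge d_{in}$, and in terms of $\eta_i=y_i-x_i/d_{in}$ the objective is

$$
-y_1-y_n+Cx_1+\sum_{j\in N}(2^jx_j+f_j\eta_j). \tag{3.1}
$$

We will show that the set of periods of $N$ in which the LP solution produces runs through all nonempty subsets of $N$. For such a subset $U$ let $h=\max U$ and

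$$\gamma=\frac{d_{hl}}{B+|U|\,d_{hl}} .$$

Define the point $z(U)$ by $y_1=y_n=1$,

$$
y_i=\gamma,\ \ x_i=d_{in}\gamma\quad(i\in U),\qquad x_j=y_j=0\quad(j\in N\setminus U),
$$

$$
x_1=D_{h-1}-\gamma\sum_{i\in U,\ i<h}d_{i,h-1},\qquad x_n=D_n-\sum_{i\le l}x_i .
$$

**Lemma 3.1.** *The point $z(U)$ lies in $R_1$. It violates $I(m,T)$ if and only if $h\le m\le l$ and $U\subseteq T\subseteq N$. For these $m$ we have $T_m=U$.*

**Proof.** For $1\le m\le l$ let $V_m=D_m-x_1-\gamma\sum_{i\in U\cap[m]}d_{im}$. Then $V_{h-1}=0$, and

$$V_m-V_{m-1}=d_m\bigl(1-\gamma\,|U\cap[m]|\bigr)>0 .$$

Hence $V_l=d_{hl}(1-\gamma|U|)=B\gamma$. It follows that $V_m\le0$ for $m<h$ and $0<V_m\le B\gamma$ for $m\ge h$.

If $m\le l$ and $1\notin T$, the slack of $I(m,T)$ at $z(U)$ is

$$
-V_m+\gamma\sum_{i\in(U\cap[m])\setminus T}(d_{in}-d_{im}). \tag{3.2}
$$

Each term of the sum is at least $B$, with equality if $m=l$. So the slack is negative exactly when $m\ge h$ and $U\subseteq T$.

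In particular the demand constraints hold, and $x_1\ge D_1>0$. Taking $m=l$ and $T=\emptyset$ in (3.2) gives $x_n=B-(|U|-1)B\gamma\in(0,B]$. Thus $z(U)\in R_1$, and the inequalities with $m=n$ or $1\in T$ hold as well. Finally, for $h\le m\le l$ we have $x_1\le D_m$ and $x_i>d_{im}y_i$ for $i\in U$, so $T_m=U$. □

Let $LP(U)$ be the linear program over $R_1$ and all proper $I(m,T)$ for which $T$ precedes $U$.

**Lemma 3.2.** *For both cost structures, $z(U)$ is the unique optimal solution of $LP(U)$.*

**Proof.** The point is feasible by Lemma 3.1. To prove optimality we use the inequalities

$$
\begin{aligned}
&I(l,T^i),&& T^i=\{2,\dots,i-1\}\cup\{j\in U\mid j>i\}\qquad(i\in U),\\
&I(h-1,T^1),&& T^1=\{2,\dots,h-1\}.
\end{aligned}
$$

All these sets precede $U$, so the inequalities belong to $LP(U)$. By (3.2) they are tight at $z(U)$.

Give them weights $w_i\in[2^i-1,2^i]$ for $i\in U$ and $w_1=C-\sum_{i\in U}w_i$. The weights are positive and add up to $C$. In the variables $x,\eta$, the weighted sum of the left-hand sides has the form

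$$\Lambda=Cx_1+\sum_{j\in N}(a_jx_j+b_j\eta_j).$$

Here $b_j$ is the total coefficient of $y_j$, so $0\le b_j\le CD_l<d_{jn}\le f_j$. With $e_j=b_j/d_{jn}\in[0,1)$ we have

$$
a_j=w_j+e_j\quad(j\in U),\qquad\quad a_j=\sum_{i\in U,\ i<j}w_i+e_j\quad(j\in N\setminus U).
$$

The map $(w_j)_{j\in U}\mapsto(2^j-e_j)_{j\in U}$ is continuous and sends the box of allowed weights into itself. We take a fixed point. Then $a_j=2^j$ for $j\in U$, while $a_j<(2^j-4)+1$ for $j\in N\setminus U$. The objective (3.1) equals

$$
-y_1-y_n+\Lambda+\sum_{j\in N}\bigl[(2^j-a_j)x_j+(f_j-b_j)\eta_j\bigr]. \tag{3.3}
$$

Since $\eta\ge0$ on $R_1$, every term of (3.3) attains its minimum over the feasible region at $z(U)$.

Any other optimal solution therefore has $y_1=y_n=1$, $\eta=0$ and $x_j=0$ on $N\setminus U$, and it is tight for all the weighted inequalities. Tightness of $I(l,T^i)$ reads

$$x_1+\sum_{j\in U}d_{jl}y_j+By_i=D_l .$$

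So the $y_i$ with $i\in U$ have a common value $\gamma'$. Subtracting the tight inequality $I(h-1,T^1)$ gives $(|U|d_{hl}+B)\gamma'=d_{hl}$. Hence $\gamma'=\gamma$, and the solution is $z(U)$. □

To treat the start from $R_0$, let $LP_0(U)$ arise from $LP(U)$ by keeping only the variable upper bounds of those $i\in N$ for which $\{i\}$ precedes $U$.

**Lemma 3.3.** *For cost structure* (b), *$LP_0(U)$ has a unique optimal solution. It is $z(U)$ if $|U|\ge2$. If $U=\{h\}$, it is $z(U)$ with $y_h$ replaced by $0$.*

**Proof.** Within $N$, the bounds that were dropped are those of the periods $j>h$, and that of $h$ if $U=\{h\}$. The variables $y_j$ of these periods occur in no inequality of $LP_0(U)$ except $0\le y_j\le1$. So the stated point is feasible, and $b_j=0$ for these periods.

We may therefore write their terms in (3.3) as $(c_j-a_j)x_j+f_jy_j$. For $j>h$ we have $a_j\le2^j-4<c_j$. If $|U|\ge2$, the rest of the previous proof applies unchanged. If $U=\{h\}$, take $w_h=c_h=2^h-1$. The same argument then forces $y_h=0$, $x_1=D_{h-1}$ and $x_h=d_{hl}$, which is the stated point. □

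**Theorem 3.1.** *On the instances above, Algorithm 1 takes exactly $2^{n-2}-1$ rounds and adds all $2^{n-1}-n$ proper inequalities. In every round the linear program has a unique optimal solution. This holds from $R_1$ for both cost structures, and from $R_0$ for structure* (b).

**Proof.** Started from $R_1$, the algorithm first solves $LP(\{2\})$. Suppose it is solving $LP(U)$. By Lemmas 3.1 and 3.2 it adds exactly the inequalities $I(m,U)$ with $\max U\le m\le l$. This produces the program of the next set in the order. After the round with $U=N$, all proper inequalities are present. The next optimal solution has $y_1=y_n=1$, so it violates nothing and the algorithm stops.

From $R_0$ we argue in the same way with $LP_0(U)$ and Lemma 3.3. The only difference occurs for $U=\{h\}$. Then nothing is violated for $m<h$, and for $h\le m\le n$ we have $T_m=\{h\}$ and $I(m,\{h\})$ is violated. So the algorithm also adds the variable upper bound of period $h$, as required. □

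For example, one can take $d_1=\dots=d_{n-1}=1$, $C=2^n$ and $d_n=n2^n$. All data are then integers with $O(n)$ bits.

The lower bounds found along the way can also be arbitrarily poor. A set-up in $N$ costs more than $CD_l$, so the optimum is $CD_l-2$. In every round we have $x_1\le D_{l-1}$ and $x_i\le2D_l$ for $i\in N$, so the LP value is at most $CD_{l-1}+2^{n+1}D_l$. The ratio of the two tends to $0$ as $d_l$ and $C$ grow.

## 4. Other ways of breaking ties

If $x_i=d_{im}y_i$, then period $i$ may be put into $T_m$ or left out without changing the violation. Algorithm 1 leaves it out, and the instance of Section 3 exploits this for the periods with $x_i=y_i=0$. We now consider two alternatives.

- A *fixed convention* prescribes in advance, for each pair $(i,m)$, what to do in case of a tie.
- *Random tie-breaking* decides each tie by an independent fair coin.

In this section we start from $R_1$ and allow zero demands. Let $k=n-1\ge2$, $B=2^{k+1}$, $M=B+1$ and $d=(0,\dots,0,1,B)$. Only the inequalities $I(k,T)$ can be violated by a point of $R_1$. Thus it makes no difference whether we add one inequality for each $m$ or a single most violated one.

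Partition $[k]$ into sets $X\ni1$ and $Y$. Put $c_n=0$, $f_n=-1$ and

$$
c_j=0,\ \ f_j=2^jM\quad(j\in X),\qquad\quad c_j=B,\ \ f_j=2^j\quad(j\in Y).
$$

Each period now has a cheap variable $u_j\ge0$ and an expensive variable $v_j\ge0$:

$$
(u_j,v_j)=(x_j,\ y_j-x_j/M)\quad(j\in X),\qquad\quad (u_j,v_j)=(y_j,\ x_j)\quad(j\in Y).
$$

The cost of $u_j$ is $2^j$, and that of $v_j$ is at least $B$. Let

$$W(T)=(X\setminus T)\cup(Y\cap T).$$

Period $j$ contributes $u_j$ to the left-hand side of $I(k,T)$ if $j\in W(T)$, and $v_j+\delta_ju_j$ otherwise. Here $\delta_j=1/M$ on $X$ and $\delta_j=0$ on $Y$.

Let $\mathcal W$ be the family of the sets $W(T)$ for which $I(k,T)$ is in the current relaxation. Initially $\mathcal W=\{X\}$.

**Lemma 4.1.** *Suppose $\emptyset\notin\mathcal W$, and let $U$ be the first subset of $[k]$ in our order that meets every member of $\mathcal W$.*

(i) *For each $i\in U$ there is a $W_i\in\mathcal W$ with $W_i\cap U=\{i\}$ and $\min W_i=i$.*

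(ii) *The relaxation has a unique optimal solution. It violates $I(k,T)$ if and only if $W(T)\cap U=\emptyset$, and all these violations are equal. The periods with a tie are those of $[k]\setminus U$.*

**Proof.** The set $[i-1]\cup\{j\in U\mid j>i\}$ precedes $U$, so it misses some member of $\mathcal W$. Since $U$ meets that member, (i) follows.

Let $\gamma=1/(B+|U\cap X|)$. Define a point by $v=0$, $y_n=1$, $x_n=M-\sum_{j\le k}x_j$ and

$$u_j=M\gamma\ \ (j\in U\cap X),\qquad u_j=B\gamma\ \ (j\in U\cap Y),\qquad u_j=0\ \ (j\notin U).$$

At this point the left-hand side of $I(k,T)$ is

$$1+B\gamma\,\bigl(|U\cap W(T)|-1\bigr).$$

Also $1\le\sum_{j\le k}x_j<M$. So the point is feasible, it has the stated violations and ties, and the inequalities belonging to the $W_i$ are tight.

Give these inequalities weights $w_i\in[2^i-1,2^i]$. In their weighted sum, $v_j$ has the coefficient $b_j=\sum_{i:\,j\notin W_i}w_i<B$. The coefficient of $u_j$ is $\sum_{i:\,j\in W_i}w_i+\delta_jb_j$, where $\delta_jb_j<1$.

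For $j\in U$ this coefficient is $w_j+\delta_jb_j$. As in Lemma 3.2, a fixed point makes it equal to $2^j$ for all $j\in U$. For $j\notin U$ it is less than $(2^j-2)+1$, because $j\in W_i$ implies $i<j$.

Hence the point is optimal. Moreover, every optimal solution has $y_n=1$, $v=0$ and $u_j=0$ outside $U$, and is tight for the weighted inequalities. With $s=\sum_{j\in U\cap X}y_j$, tightness says that $By_i=1-s$ for $i\in U\cap X$ and $y_i=1-s$ for $i\in U\cap Y$. These equations have only one solution. □

So in each round the tie-breaking rule chooses a subset $W$ of $[k]\setminus U$ and adds it to $\mathcal W$. The algorithm cannot stop before it has chosen $W=\emptyset$.

**Theorem 4.1.** *For every fixed convention there is an instance with nonnegative demands on which the algorithm, started from $R_1$, takes at least $2^{n-2}$ rounds.*

**Proof.** Let $Y$ consist of the periods of $\{2,\dots,k\}$ that the convention puts into $T_k$ in case of a tie. Then in every round $W\setminus\{1\}=\{2,\dots,k\}\setminus U$.

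Fix $V\subseteq\{2,\dots,k\}$, and suppose that $U\setminus\{1\}$ has preceded $V$ in all rounds so far. Then $V$ meets every set added so far, and $V\cup\{1\}$ meets every member of $\mathcal W$. By Lemma 4.1 there is another round, and in it $U\setminus\{1\}$ equals or precedes $V$. No set $U$ occurs twice, so eventually $U\setminus\{1\}=V$. There are $2^{k-1}$ sets $V$. □

With random ties the counter skips many values, and we need a different argument. To finish, the algorithm must reach a set $U$ that is almost all of $[k]$. But such a set is unlikely to acquire all the witnesses $W_i$ of Lemma 4.1 before it is itself excluded.

**Theorem 4.2.** *Take $Y=\emptyset$, which gives Wagner–Whitin costs. With probability tending to $1$ as $n\to\infty$, the algorithm with random tie-breaking, started from $R_1$, takes $2^{\Omega(\sqrt{n/\log n})}$ rounds.*

**Proof.** Let $k$ be large, and put

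$$L=\Bigl\lfloor\tfrac13\sqrt{k/\ln k}\Bigr\rfloor,\qquad H=\lfloor2^{L/2}\rfloor,\qquad q=\lceil k/3\rceil .$$

We follow the algorithm for $H$ rounds, or until it chooses $W=\emptyset$. Given the past, $W$ is a uniformly random subset of $[k]\setminus U$.

Fix $V\subseteq[k]$ with $|V|\ge k-L\ge2q$. Call a round a *success* if $|W\cap V|=1$ and a *failure* if $W\cap V=\emptyset$. With $r=|V\setminus U|$, these events have conditional probabilities $r2^{-r}$ and $2^{-r}$. Call the round *near* if $r\le L$ and *far* otherwise.

By Lemma 4.1, the set $V$ can occur as $U$ only after at least $|V|$ successes and no failure. So it can occur only if one of the following two events does.

1. There are $q$ near successes before any near failure. Consider the quantity that equals $(1+1/L)^s$ after $s$ near successes and drops to $0$ at the first near failure. In a near round its expectation is multiplied by $1+r2^{-r}/L-2^{-r}\le1$. It is therefore a nonnegative supermartingale, and the event has probability at most $(1+1/L)^{-q}$.

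2. There are $q$ far successes. Each round is a far success with conditional probability at most $L2^{-L}$. So this event has probability at most $(HL2^{-L})^q\le2^{-q}$.

There are at most $(k+1)^L$ sets $V$. Hence the probability that some round has $|U|\ge k-L$ is at most

$$2\exp\Bigl(L\ln(k+1)-\frac{k}{3(L+1)}\Bigr),$$

which tends to $0$. A round with $|U|<k-L$ chooses $W=\emptyset$ with probability at most $2^{-L}$, and $H2^{-L}\to0$. So, with probability tending to $1$, there are more than $H$ rounds. □

## 5. A separation rule based on the dual algorithm

We return to positive demands. The dual algorithm of Van Hoesel et al. (1991) can be read as raising a price $t$ and moving period $i$ into $T$ when $t$ passes $c_i$. Its sets $T$ are thus determined by the order of the unit costs. A separation rule does not know this order, but it can learn the part that matters.

In $R_0$ a period can produce without paying for its set-up, so periods compete on unit cost alone. We will show that the last period that does so, and the length of its lot, reveal the comparisons we need. The rule keeps a set $K$ of periods that it has dealt with, and a number $m(i)$ for each $i\in K$.

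**Algorithm 2.** *Cutting planes with memory*

*Step 1.* Start from $R_0$, with $K:=\emptyset$.

*Step 2.* Compute the lexicographically smallest optimal solution $(x,y)$ of the current relaxation. If no period has $x_j>0$ and $y_j=0$, stop.

*Step 3.* Let $j$ be the last period with $x_j>0$ and $y_j=0$. Let $m(j)+1$ be the next period with positive production, with $m(j)=n$ if there is none. Put

$$T(j):=\{j\}\cup\{i\in K\mid m(i)\ge j\}.$$

*Step 4.* Add $I(m,T(j)\cap[m])$ for $m=j,\dots,m(j)$. Put $K:=K\cup\{j\}$ and go to Step 2.

For the analysis, replace $c_i$ by $c_i+\varepsilon^i$ and $f_i$ by $f_i+\varepsilon^{n+i}$. Only finitely many relaxations can occur. So for small $\varepsilon>0$ the solution of Step 2 is always the unique optimum for the perturbed costs. Adding a constant to all $c_i$ changes nothing, because $\sum_ix_i$ is fixed. We may thus assume that every relaxation has a unique optimum, that the $c_i$ are positive and distinct, and that no $f_i$ is zero.

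Let $K$ be any set of periods with positive set-up costs. Put $g_i=f_i$ for $i\in K$ and $g_i=0$ otherwise. Let $G_K(m)$ be the minimum cost, with set-up costs $g$, of meeting the demands of periods $m+1,\dots,n$ from production in these periods. By Wagner and Whitin (1958), the minimum is attained by a *zero-inventory* plan, in which every lot covers the demand up to the next production period. Hence

$$G_K(n)=0,\qquad G_K(i-1)=\min_{m\ge i}\{g_i+c_id_{im}+G_K(m)\}. \tag{5.1}$$

For $t\ge0$ define

$$\Phi(t)=\min_{0\le m\le n}\{tD_m+G_K(m)\},$$

and let $a(t)$ be the smallest minimizer. If $a(t)\ge1$, let $J_K(t)$ be the inequality

$$I\bigl(a(t),\ \{i\le a(t)\mid c_i<t\}\bigr).$$

The next lemma is the optimality certificate of the dual algorithm. We express it through the lower envelope used by Wagelmans et al. (1992), and verify it directly.

**Lemma 5.1.** *Every $(x,y)\ge0$ that satisfies all $J_K(t)$ has $cx+gy\ge G_K(0)$. Only variables $y_i$ with $i\in K$ occur in these inequalities.*

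**Proof.** The function $\Phi$ is concave and piecewise linear, with slope $D_{a(t)}$ almost everywhere, and $a$ is nonincreasing. We have $\Phi(0)=0$, and for large $t$ we have $a(t)=0$ and $\Phi(t)=G_K(0)$.

Integrate $J_K(t)$ over $t$. The right-hand side becomes $\int D_{a(t)}\,dt=G_K(0)$. The variable $x_i$ occurs only for $t\le c_i$, so its coefficient is at most $c_i$.

Suppose that $y_i$ occurs, and let $\tau=\sup\{t\mid a(t)\ge i\}$. Then $\tau>c_i$, and the coefficient of $y_i$ is the positive number

$$\int_{c_i}^{\tau}\bigl(D_{a(t)}-D_{i-1}\bigr)\,dt=\Phi(\tau)-\Phi(c_i)-(\tau-c_i)D_{i-1}.$$

By definition, $\Phi(\tau)\le\tau D_{i-1}+G_K(i-1)$. Since $a(c_i)\ge i$, equation (5.1) gives $\Phi(c_i)\ge c_iD_{i-1}+G_K(i-1)-g_i$. So the coefficient is at most $g_i$. This proves the first claim. It also shows that $g_i>0$, that is, $i\in K$. □

A *$K$-plan* is a pair $(x,y)$ in which $x$ is a zero-inventory plan of cost $G_K(0)$, and $y_i=1$ if $f_i<0$ or if $i\in K$ and $x_i>0$. All other $y_i$ are $0$.

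**Lemma 5.2.** *Let $j$ and $m(j)$ be obtained from a $K$-plan as in Step 3. Then $j\notin K$ and $f_j>0$, and the following hold.*

(i) *If $i\le m(j)$ and $i\ne j$, and if $i\notin K$ or $x_i>0$, then $c_i>c_j$.*

(ii) *The index $m(j)$ minimizes $c_jD_m+G_K(m)$ over $0\le m\le n$.*

(iii) *For every set $K'\supseteq K$ of periods with positive set-up costs, every $t>c_j$ and every $m>m(j)$,*

$$tD_m+G_{K'}(m)>tD_{m(j)}+G_{K'}(m(j)).$$

**Proof.** The first claims follow from the definition of a $K$-plan.

(i) The demand of period $m(j)$ can be produced in period $i$ instead of $j$, at no extra set-up cost with respect to $g$. The plan is optimal and $c_i\ne c_j$, so $c_i>c_j$.

(ii) Let $\alpha$ be the cost of the lots before $j$. Since $g_j=0$,

$$G_K(0)=\alpha+c_j(D_{m(j)}-D_{j-1})+G_K(m(j)).$$

For every $m$ there is a plan of cost at most $\alpha+c_j(D_m-D_{j-1})+G_K(m)$. If $m\ge j$, let the lot of period $j$ end at $m$ and continue optimally. If $m<j$, cancel the production for periods $m+1,\dots,j-1$, which by (i) saves at least $c_j$ per unit, and continue optimally after $m$. Comparing these costs with $G_K(0)$ proves (ii).

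(iii) Every production period after $j$ has $y_i=1$, so it lies in $K$ or has $f_i<0$. Its cost $g_i$ is therefore the same for $K'$ as for $K$. Hence $G_{K'}(m(j))=G_K(m(j))$, whereas $G_{K'}(m)\ge G_K(m)$ for all $m$. Now combine (ii) with $t>c_j$ and $D_m>D_{m(j)}$. □

**Lemma 5.3.** *The solution found in Step 2 is always a $K$-plan. If Step 3 is executed, then*

$$T(j)\cap[m(j)]=\{i\le m(j)\mid c_i\le c_j\}. \tag{5.2}$$

**Proof.** Assume that both statements held in all earlier rounds. We first show that the current relaxation contains every $J_K(t)$.

Let $T=\{i\le a(t)\mid c_i<t\}$. If $T=\emptyset$, then $J_K(t)$ belongs to $R_0$. Otherwise let $p$ be the period of $T$ with the largest unit cost. By Lemma 5.1 we have $p\in K$. Lemma 5.2(iii), applied to the round of $p$, gives $a(t)\le m(p)$. So $p\le a(t)\le m(p)$, and (5.2) for that round gives $T=T(p)\cap[a(t)]$. Hence $J_K(t)$ was added in the round of $p$.

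Let $F$ be the sum of the negative set-up costs. By Lemma 5.1, every point of the relaxation satisfies

$$cx+fy\ \ge\ cx+gy+F\ \ge\ G_K(0)+F .$$

A $K$-plan has exactly this cost, and it lies in $R_0$. Raising its $y_i$ to $1$ for all $i\notin K$ turns it into a feasible solution of the lot-sizing problem. The inequalities added so far are valid and do not contain these variables, so the $K$-plan satisfies them too. It is therefore the unique optimum.

To prove (5.2), take $i\le m(j)$ with $i\ne j$. There are three cases.

- If $i\notin K$, then $i\notin T(j)$, and $c_i>c_j$ by Lemma 5.2(i).
- If $i\in K$ and $m(i)\ge j$, then $i\in T(j)$. In the round of $i$, period $j$ was outside $K$. Lemma 5.2(i) for that round gives $c_j>c_i$.
- If $i\in K$ and $m(i)<j$, then $i\notin T(j)$. Suppose that $c_i<c_j$. Apply Lemma 5.2(iii) to the round of $i$, with the current $K$ as $K'$, $t=c_j$ and $m=m(j)$. The result contradicts Lemma 5.2(ii) for the current round. So $c_i>c_j$. □

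**Theorem 5.1.** *For positive demands and arbitrary costs, Algorithm 2 stops with an optimal solution of the economic lot-sizing problem after at most $n$ rounds. It adds at most $n(n+1)/2$ inequalities, each of which is violated when it is added. Every intermediate LP solution is a zero-inventory plan with $y\in\{0,1\}^n$.*

**Proof.** By Lemmas 5.2 and 5.3, every round puts a new period $j$ into $K$, and it adds at most $n-j+1$ inequalities. When the algorithm stops, its $K$-plan is feasible for the lot-sizing problem and optimal for a relaxation. It is therefore optimal.

By (5.2) and Lemma 5.2(i), the periods of $T(j)\cap[m(j)]$ other than $j$ do not produce. They lie in $K$, so their $y_i$ are $0$, and so is $y_j$. For $j\le m\le m(j)$, the left-hand side of the inequality added in Step 4 is thus $\sum_{i<j}x_i=D_{j-1}$, which is less than $D_m$. □

## 6. Concluding remarks

A complete description, a simple separation routine and optimality certificates of linear size do not make the standard cutting plane algorithm polynomial. For lot-sizing it can generate every proper inequality before it stops. The dual algorithm shows what is missing, namely the order of the unit costs, and the relevant part of this order can be read off from earlier LP solutions.

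Several questions remain open.

- The analysis of Algorithm 2 requires that the variable upper bounds be absent at the start. With them, periods compete on $c_j+f_j/d_{jn}$ instead of $c_j$. We have no comparable rule for the start from $R_1$, or for models with side constraints.
- Our lower bounds use exponentially large numbers and ties at periods with $x_i=y_i=0$. We do not know whether either can be avoided.
- Algorithm 2 may add $O(n^2)$ inequalities, while the dual algorithm needs at most $2n$. It would be interesting to know whether a rule that does not read the costs can reach $O(n)$.
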